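# Exact extremum seeking of dynamical systems with unknown settling rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much must be known about the transients of a plant for a sampled-data extremum seeking controller to steer its input to an optimum with probability one. The plants may be infinite-dimensional and have general attractors. Their sampled states remain bounded, and their outputs are measured with martingale difference noise of bounded variance. The steady-state map is continuously differentiable, and its stationary points on a compact convex search set are minimisers. It is shown that one controller serves all such plants with settling rates in a family $\mathcal R$ if and only if there is a positive function $b$, decreasing to zero, such that $\liminf\rho/b<\infty$ for every $\rho\in\mathcal R$. Thus every countable family can be served, whereas no controller serves all asymptotically stable plants, even without noise. Suppose further that $\rho=O(b)$ and that the map is $p\ge3$ times continuously differentiable with a unique, interior and nondegenerate minimiser. Then, without knowing $\rho$ or the noise level, the same controller estimates the minimiser from $k$ samples with an almost sure error of order $\big(\rho(k/(C\log k))+\sqrt{\log\log k/k}\big)^{(p-1)/p}$, where $C$ is a constant. Worst-case examples show that neither logarithmic factor can be removed from a guarantee that is uniform over plants.

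**Keywords:** Extremum seeking; Infinite-dimensional nonlinear systems; Sampled-data control; Stochastic approximation; Fundamental limitations

## 1. Introduction

Extremum seeking uses output measurements, in place of a model, to move a dynamical system to the best point of its steady-state characteristic. Continuous-time schemes probe the plant with a dither and are analysed by averaging and singular perturbations (Krstić & Wang, 2000; Tan, Nešić, & Mareels, 2006). Sampled-data schemes hold the input for a waiting time and pass the resulting output to a numerical optimiser (Teel & Popović, 2001). Both are usually tuned to the speed of the plant, which is rarely known when no model is available.

Khong, Tan, Manzie, and Nešić (2015) place stochastic approximation (Kiefer & Wolfowitz, 1952; Spall, 1992) in the sampled-data framework, for plants with general attractors and noisy outputs. Their main result, Theorem 12, asserts that the finite-difference iteration converges to the optimum with probability one for a sufficiently long, fixed waiting time. It assumes a thrice differentiable steady-state map and iterates that are bounded and recurrent. Their Theorems 15 and 18 are randomised variants. A fixed waiting time, however, leaves a transient which is then divided by a vanishing difference width. Section 4 gives a plant with linear dynamics for which the conclusion of their Theorem 12 holds for no waiting time. Longer and longer waiting times are the natural remedy, but this raises the question of what the designer must know about the plant in order to choose them.

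This paper answers that question. The transients are described by a settling function $\rho$, which bounds the output error after the input has been held for $\ell$ periods. The search takes place on a compact convex set, and the noise is a martingale difference sequence of bounded variance. There are three results.

- **Convergence (Theorem 12 below).** A controller $\Sigma_b$ is built from any positive function $b$ that decreases to zero. Suppose the steady-state map is continuously differentiable and its stationary points are minimisers. Then the input converges to the set of minimisers with probability one whenever $\liminf\rho/b<\infty$. The guess $b$ therefore needs to be right only up to a constant, and only along a subsequence. Nothing is assumed about the iterates.
- **Necessity (Theorems 13 and 14).** This condition is exact. A family of settling rates can be served by some causal, possibly randomised controller if and only if it can be served by some $\Sigma_b$.
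- **Rate (Theorems 17, 19 and 20).** Suppose also that $\rho=O(b)$ and that the map is $C^p$, $p\ge3$, with a unique, interior and nondegenerate minimiser. Then the estimate of $\Sigma_b$ converges at a rate set by the true $\rho$, however pessimistic $b$ is. Among guarantees that are uniform over plants, this rate is optimal for polynomial settling with an unknown exponent of at most $1/2$, and for faster settling under Gaussian noise.

Several related works obtain exact convergence in other settings. Haring and Johansen (2017) do so in continuous time with decaying tuning parameters. Growing run lengths are classical in steady-state simulation (L'Ecuyer & Glynn, 1994), and L'Ecuyer and Yin (1998) derive the resulting rates when the bias is a known function of the effort. Chandak, Bistritz, and Bambos (2023) treat finitely many inputs and a known bound on the contraction rate. Robert and Bianchin (2026) analyse a direct search whose guarantee involves the accumulated evaluation error. Unknown biases are handled, at a logarithmic cost, by Jamieson and Talwalkar (2016) and Fiegel, Gabillon, and Valko (2020). There only a recommended point has to be accurate, and the queries need not converge. For static maps, the exponent $(p-1)/p$ goes back to Polyak and Tsybakov (1990). Loginov et al. (2026) give sharp bounds for static maps that include persistent errors, with a difference width tuned to the budget or the target accuracy. None of these works characterises the prior knowledge needed for the plant input to converge. The nearest analogue of the obstruction found here appears to be the impossibility of adapting to unknown smoothness in regret minimisation (Locatelli & Carpentier, 2018).

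The remainder is arranged as follows. Sections 2 and 3 describe the plants and the sampled-data loop. Section 4 examines fixed waiting times. Section 5 introduces the controller and proves the convergence, necessity and rate results. Section 6 gives worst-case examples for the rate, and Section 7 concludes.

## 2. Dynamical systems

This section specifies the plants and their steady-state maps. Class-$\mathcal{KL}$ functions are as in Khalil (2002). The symbol $\mathcal L$ denotes the set of nonincreasing functions $\rho:(0,\infty)\to(0,\infty)$ that tend to zero. Euclidean and induced norms are written $|\cdot|$, the closed unit ball of $\mathbb R^m$ is $\mathbb B$, and $e_1,\dots,e_m$ is the standard basis. In a Banach space, $\|x\|_{\mathcal Y}$ is the distance from $x$ to the set $\mathcal Y$.

**Definition 1.** A *plant* is a time-invariant dynamical system together with its initial state $x_0$. The state lies in a Banach space $\mathcal X$, the input lies in a bounded open set $\Omega\subset\mathbb R^m$, and the output $y$ is scalar. The state reached from $\bar x$ at time $t$ under a constant input $u$ is $x(t,\bar x,u)$.

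Parts (i)–(iii) of the next assumption follow Khong et al. (2015, Assumption 2).

**Assumption 2.**

(i) To each $u\in\Omega$ there corresponds a nonempty closed set $\mathcal A(u)\subset\mathcal X$, and $A:=\sup_{u\in\Omega}\sup_{x\in\mathcal A(u)}\|x\|<\infty$.

(ii) For each $\Delta>0$ there is $\beta_\Delta\in\mathcal{KL}$ such that $\|x(t,\bar x,u)\|_{\mathcal A(u)}\le\beta_\Delta(\|\bar x\|_{\mathcal A(u)},t)$ whenever $u\in\Omega$, $t\ge0$ and $\|\bar x\|_{\mathcal A(u)}\le\Delta$.

(iii) The output is $y=h(x)$, where $h$ is Lipschitz on bounded sets and takes a single value $Q(u)$ on each $\mathcal A(u)$.

(iv) The steady-state map $Q$ is continuously differentiable on $\Omega$.

The optimum is sought in a compact convex set $\Theta\subset\Omega$ with nonempty interior and diameter $D$. After translating and scaling the input, it may be assumed that $0$ is interior to $\Theta$ and that $U:=\Theta+\mathbb B\subset\Omega$. Let $\mathcal C$ be the set of minimisers of $Q$ over $\Theta$, and define

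$$\chi(\theta):=\max_{v\in\Theta}\nabla Q(\theta)^{\top}(\theta-v),\qquad\theta\in\Theta.$$

The function $\chi$ is continuous and nonnegative. A point is called *stationary* if $\chi(\theta)=0$. In the interior of $\Theta$ this means $\nabla Q(\theta)=0$.

**Assumption 3.** Every stationary point belongs to $\mathcal C$.

The following stronger conditions are used only for rates.

**Definition 4.** For an integer $p\ge3$ and $\mu,M>0$, the class $\mathcal Q_p(\mu,M)$ consists of the maps $Q\in C^p(\Omega)$ with two properties. The derivatives of orders $1,\dots,p$ have norm at most $M$ on $U$. There is $\theta^*\in\Theta$ with $\nabla Q(\theta^*)=0$, $\nabla^2Q(\theta^*)\ge\mu I$ and

$$\chi(\theta)\ge\mu|\theta-\theta^*|,\qquad Q(\theta)-Q(\theta^*)\ge\mu|\theta-\theta^*|^2\qquad\forall\theta\in\Theta.\tag{1}$$

**Remark 5.** Convexity of $Q$ is not required. A $C^p$ map belongs to some $\mathcal Q_p(\mu,M)$ if its only stationary point is interior and has a positive definite Hessian. Indeed, (1) holds near $\theta^*$ by Taylor's theorem and elsewhere by compactness.

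## 3. Sampled-data extremum seeking framework

Fix a sampling period $T>0$. The plant receives $u(t)=u_k$ for $t\in[kT,(k+1)T)$, and the controller receives

$$\tilde y_k=y_k+\epsilon_k,\qquad y_k:=y(kT),\qquad k=1,2,\dots.$$

A *controller* is any measurable rule that computes an input $u_k\in U$ and an estimate $\hat\theta_k$ from $\tilde y_1,\dots,\tilde y_k$ and a random seed independent of the noise. It may repeat an input, so its waiting times can be any multiples of $T$. When several plants are compared, the noise sequence and the seed are the same for all of them.

**Assumption 6.** There is $\sigma\ge0$ such that, almost surely and for all $k$,

$$E\{\epsilon_k\mid\epsilon_1,\dots,\epsilon_{k-1}\}=0,\qquad E\{\epsilon_k^2\mid\epsilon_1,\dots,\epsilon_{k-1}\}\le\sigma^2.$$

Here each noise term is centred, whereas Khong et al. (2015) centre differences of consecutive terms.

**Definition 7.** A function $\rho\in\mathcal L$ is a *settling function* of the plant if, for every input sequence in $U$ and all integers $1\le\ell\le k$,

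$$u_{k-\ell}=\dots=u_{k-1}=u\quad\Longrightarrow\quad|y_k-Q(u)|\le\rho(\ell).$$

The next lemma is a variant of Khong et al. (2015, Lem. 6).

**Lemma 8.** *Let Assumption 2 hold.*

(i) *If the sampled states $x(kT)$ remain in one bounded set for all input sequences in $U$, then the plant has a settling function.*

(ii) *For every $\Delta>0$ there is $T_0$ such that this is the case whenever $T\ge T_0$ and $\|x_0\|\le\Delta$. For each such $T$, one settling function serves all these initial states.*

**Proof.** Suppose that $\|x(kT)\|\le R$ for all $k$, with $R\ge A$. Let $L$ be a Lipschitz constant of $h$ on the ball of radius $R$. Every sampled state is within $2R$ of every $\mathcal A(u)$. Hence $\rho(\ell):=L\beta_{2R}(2R,\ell T)+e^{-\ell}$ is a settling function.

For (ii), put $R:=\max\{\Delta,A+1\}$ and choose $T_0$ with $\beta_{2R}(2R,T_0)\le1$. If $T\ge T_0$ and $\|x(kT)\|\le R$, then $\|x((k+1)T)\|\le A+1\le R$. The claim follows by induction. □

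Settling functions thus exist under the semi-global tuning of Khong et al. (2015). They exist for every $T>0$ if bounded inputs produce uniformly bounded states.

## 4. Finite differences with a fixed waiting time

For $m=1$, the finite-difference scheme of Khong et al. (2015, Section 5.1) is

$$u_{2j}=\theta_j+c_j,\qquad u_{2j+1}=\theta_j-c_j,\qquad\theta_{j+1}=\theta_j-a_j\frac{\tilde y_{2j+1}-\tilde y_{2j+2}}{2c_j}.\tag{2}$$

Take the admissible gains $a_j=(j+1)^{-1}$ and $c_j=(j+1)^{-1/6}$, and consider the plant

$$\dot x_1=u-x_1,\qquad\dot x_2=2(u-x_2),\qquad y=x_1^2+x_1-x_2.\tag{3}$$

It is exponentially stable for every constant input, and $Q(u)=u^2$.

**Proposition 9.** *Let the noise be bounded and satisfy Assumption 6. For every $T>0$ and every initial condition, the loop (2)–(3) satisfies $P\{\theta_j\to0\}=0$. The same is true if the iterates are projected onto $[-1,1]$.*

**Proof.** Work on the event $\theta_j\to0$. The inputs and outputs are then bounded, so $\theta_{j+1}-\theta_j=O(a_j/c_j)=o(c_j)$. Any projection is eventually inactive.

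For $i\in\{1,2\}$ put $\varrho=e^{-iT}$. Let $X_j^+$ and $X_j^-$ be the values of $x_i$ at times $(2j+1)T$ and $(2j+2)T$, and let $Z_j:=X_j^+-\theta_j$. Solving (3) gives

$$Z_j=\varrho^2Z_{j-1}+(1-\varrho)^2c_j+o(c_j),\qquad X_j^+-X_j^-=(1-\varrho)(Z_j+c_j).$$

Since $c_{j-1}/c_j\to1$, it follows that $Z_j/c_j\to(1-\varrho)/(1+\varrho)$. Therefore

$$\frac{X_j^+-X_j^-}{2c_j}\to\frac{1-\varrho}{1+\varrho}=\tanh(iT/2).$$

Also $X_j^\pm\to0$, so the term $x_1^2$ contributes nothing to the limit of the difference quotient. Hence

$$\frac{y_{2j+1}-y_{2j+2}}{2c_j}\to\tanh(T/2)-\tanh T<0.$$

The noise contributions to (2) have an almost surely convergent sum, because $\sum(a_j/c_j)^2<\infty$. As $\sum a_j=\infty$, it follows that $\theta_j\to+\infty$ almost surely on the event considered. That event therefore has probability zero. □

The proof of Khong et al. (2015, Thm. 12) shows that the contribution of the transient to each update tends to zero. What is needed is that the sum of these contributions tends to zero over windows in which the gains $a_j$ add up to one. This fails for (3).

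## 5. Stochastic approximation with restarts

This section constructs the controller $\Sigma_b$. It then treats, in turn, convergence, the necessity of the convergence condition, and the rate.

### 5.1. The controller

The parameters are a function $b\in\mathcal L$ with $b\le1$, an integer $p\ge3$ and a gain $\kappa>0$. The last two matter only for the rate.

Fix a set $S\subset\mathbb B$ on which interpolation by polynomials of degree at most $p$ is uniquely solvable. One choice is the set of points $v/p$, where $v$ has nonnegative integer entries with sum at most $p$. By equivalence of norms, there is $\Lambda>0$ such that every such polynomial $P$ satisfies

$$|\nabla P(0)|,\ |\nabla^2P(0)|\le\Lambda\max_S|P|.\tag{4}$$

The controller runs in stages $n=4,5,\dots$. Define

$$q_n:=2\lceil2\log_2n\rceil+1,\qquad\delta_n:=\max\{n^{-1/2},\,b(2^{n-1})^{1/2}\},\qquad s_n:=\Big(\frac{q_n}{n2^n}\Big)^{1/2}.$$

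For $i\ge0$ define the widths and radii

$$c_{n,i}:=2^{-i}\delta_n^{1/p},\qquad r_{n,i}:=\kappa c_{n,i}^{p-1}.$$

Let $I_n$ be the largest $i$ with $c_{n,i}^p\ge s_n$. Since $q_n\le2^n$, one has $2^{-n}\le s_n\le\delta_n\le1$, and so $0\le I_n\le n$.

In stage $n$, a *reading at $u$ with effort $\ell\ge2^n$* is taken as follows. Hold the input at $u$ for $\ell+q_n\lceil\ell/q_n\rceil$ periods and discard the first $\ell$ measurements. Divide the others into $q_n$ equal consecutive blocks, and return the median of the block means. The *error* of the reading is its distance from $Q(u)$.

The controller keeps an archive of entries. Each entry consists of a point of $\Theta$ and a number, called its *record*. Initially there is one arbitrary entry. Ties are broken by fixed measurable rules. Stage $n$ has three steps, and all readings in the first two have effort $2^n$.

**Step 1 (restart).** Select the entry with the smallest record and call its point $\theta_{n,0}$. Take a reading $v_{n,0}$ there, and overwrite the record with it.

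**Step 2 (search).** For $j=0,\dots,n-1$, do the following. Take readings at $\theta_{n,j}\pm\delta_ne_i$, $i=1,\dots,m$, and form the central-difference estimate $g$ of the gradient. Choose $\vartheta\in\arg\min_{v\in\Theta}g^\top v$, and take a reading $v'$ at

$$\theta':=\theta_{n,j}+\delta_n(\vartheta-\theta_{n,j}).$$

Set $(\theta_{n,j+1},v_{n,j+1}):=(\theta',v')$ if $v'<v_{n,j}$, and keep $(\theta_{n,j},v_{n,j})$ otherwise. After the last iteration, add $(\theta_{n,n},v_{n,n})$ to the archive as a new entry.

**Step 3 (refinement).** Put $\xi_0:=\theta_{n,n}$. For $i=0,\dots,I_n$, take readings at the points of $\xi_i+c_{n,i}S$ with effort

$$\ell_{n,i}:=2^n(1+n2^{i-I_n}).$$

Interpolate them by a polynomial of degree at most $p$, and let $g$ and $H$ be its gradient and Hessian at $\xi_i$. Put $d:=-H^{-1}g$, or $d:=0$ if $H$ is singular. Shorten $d$ to length $r_{n,i}$ if it is longer. Let $\xi_{i+1}$ be the Euclidean projection of $\xi_i+d$ onto $\Theta$. The output of the stage is $\xi_{I_n+1}$.

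The estimate $\hat\theta_k$ is the output of the last completed stage, and is $0$ before any stage is complete. All inputs lie in $U$, and the schedule of the readings is deterministic. A reading with effort $\ell$ lasts at most $3\ell$ periods. Stage $n$ therefore has $O(n)$ readings and lasts between $n2^n$ and $O(n2^n)$ periods.

The components have familiar sources. Readings use the median of means (Nemirovsky & Yudin, 1983), and the start of a hold is discarded as in Chandak et al. (2023). Step 1 resembles the lazy evaluation of Minoux (1978). Step 2 is a finite-difference version of the method of Frank and Wolfe (1956). Step 3 uses geometrically shrinking radii to limit the damage done by unreliable iterations, as in Juditsky and Nesterov (2014).

### 5.2. Convergence

**Lemma 10.** *Suppose Assumption 6 holds and the plant has a settling function $\rho$. Let $G_n$ be the event that every reading of stage $n$ has error at most $\rho(\ell)+4\sigma\sqrt{q_n/\ell}$, where $\ell$ is its effort. Then $P(G_n^c)=O(n^{-3})$, with a constant depending only on $m$ and $p$.*

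**Proof.** Each retained output $y_k$ is within $\rho(\ell)$ of $Q(u)$. Call a block bad if the mean of its noise terms exceeds $4\sigma\sqrt{q_n/\ell}$ in absolute value. By Chebyshev's inequality, a block is bad with conditional probability at most $1/16$ given the past. The median can violate the bound only if more than half of the blocks are bad. A union bound over sets of blocks shows that this has probability at most

$$2^{q_n}16^{-q_n/2}=2^{-q_n}\le n^{-4}.$$

There are $O(n)$ readings in the stage. □

On $G_n$, all errors of stage $n$ are at most

$$\nu_n:=\rho(2^n)+4\sigma\sqrt{q_n2^{-n}}.$$

Let $\omega$ be the modulus of continuity of $\nabla Q$ on $U$, and let $V:=\max_\Theta Q-\min_\Theta Q$.

**Lemma 11.** *Suppose all errors in Steps 1 and 2 of stage $n$ are at most $\nu$, and write $\delta=\delta_n$. Then*

$$Q(\theta_{n,n})-2\nu\le Q(\theta_{n,j})\le Q(\theta_{n,0})+2\nu,\qquad0\le j\le n,\tag{5}$$

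$$\min_{0\le j<n}\chi(\theta_{n,j})\le D\sqrt m\,\omega(\delta)+D\omega(D\delta)+(D\sqrt m+2)\frac\nu\delta+(V+2\nu)\delta.\tag{6}$$

**Proof.** The numbers $v_{n,j}$ are nonincreasing in $j$, and $|v_{n,j}-Q(\theta_{n,j})|\le\nu$. This gives (5).

Write $\theta=\theta_{n,j}$. The central differences satisfy $|g-\nabla Q(\theta)|\le\sqrt m\,(\omega(\delta)+\nu/\delta)$. Comparing $\vartheta$ with a maximiser in the definition of $\chi(\theta)$ gives

$$\nabla Q(\theta)^\top(\vartheta-\theta)\le-\chi(\theta)+D|g-\nabla Q(\theta)|.$$

By the mean value theorem,

$$Q(\theta')\le Q(\theta)+\delta\nabla Q(\theta)^\top(\vartheta-\theta)+\delta D\omega(D\delta).$$

Since $v_{n,j+1}\le v'\le Q(\theta')+\nu$ and $Q(\theta)\le v_{n,j}+\nu$, it follows that

$$v_{n,j+1}\le v_{n,j}-\delta\chi(\theta_{n,j})+\delta\zeta,$$

where $\zeta$ is the sum of the first three terms on the right of (6). Sum over $j$, and use $v_{n,0}-v_{n,n}\le V+2\nu$ and $1/(n\delta)\le\delta$. □

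**Theorem 12.** *Suppose Assumptions 2 and 6 hold and the plant has a settling function $\rho$. Under $\Sigma_b$, the following hold with probability one.*

(i) *The sequences $Q(u_k)$ and $Q(\hat\theta_k)$ converge to a common, possibly random, limit $Q_\infty$.*

(ii) *If*

$$\liminf_{\ell\to\infty}\rho(\ell)/b(\ell)<\infty,\tag{7}$$

*then $Q_\infty$ is the value of $Q$ at a stationary point.*

(iii) *If (7) and Assumption 3 hold, then $\operatorname{dist}(u_k,\mathcal C)\to0$ and $\operatorname{dist}(\hat\theta_k,\mathcal C)\to0$.*

**Proof.** By Lemma 10 and the Borel–Cantelli lemma, almost every sample path lies in $G_n$ for all large $n$. Fix such a path. Let $\bar\nu_n$ be the supremum of the errors made in stages $n,n+1,\dots$, so that $\bar\nu_n\to0$. Define

$$Q_\infty:=\liminf_{n\to\infty}Q(\theta_{n,n}).$$

For $n>4$, let $\pi(n)$ be the stage which wrote the record selected in stage $n$. Each stage writes two records, and a record is overwritten as soon as it is selected. Thus $\pi$ takes each value at most twice, and $\pi(n)\to\infty$.

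Fix a stage $l$. Every record ever attached to the entry created in stage $l$ is at most $Q(\theta_{l,l})+\bar\nu_l$. Since Step 1 selects the smallest record,

$$Q(\theta_{n,0})-\bar\nu_{\pi(n)}\le Q(\theta_{l,l})+\bar\nu_l\qquad\forall n>l.$$

Let $n\to\infty$, and then let $l\to\infty$ along a subsequence realising $Q_\infty$. This gives $\limsup_nQ(\theta_{n,0})\le Q_\infty$. Together with (5), it yields

$$\max_{0\le j\le n}|Q(\theta_{n,j})-Q_\infty|\to0.\tag{8}$$

Every input of stage $n$, and the output of that stage, lies within $(1+D)\delta_n+c_{n,0}+2r_{n,0}$ of some $\theta_{n,j}$. This distance tends to zero and $Q$ is uniformly continuous on $U$. So (i) follows from (8).

Under (7), there are a constant $B$ and infinitely many $n$ for which some $\ell\in(2^{n-1},2^n]$ satisfies $\rho(\ell)\le Bb(\ell)$. For these $n$, monotonicity gives

$$\rho(2^n)\le Bb(2^{n-1})\le B\delta_n^2.$$

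Also $\sqrt{q_n2^{-n}}=o(1/n)$ and $\delta_n^2\ge1/n$. Hence $\nu_n=O(\delta_n^2)$ along these stages, and (6) shows that $\min_j\chi(\theta_{n,j})\to0$ along them. By compactness, the corresponding points accumulate at a stationary point. By (8), its value is $Q_\infty$. This proves (ii).

Under Assumption 3, $Q_\infty=\min_\Theta Q$. All accumulation points of $u_k$ and $\hat\theta_k$ lie in $\Theta$ and have this value, which proves (iii). □

Condition (7) allows long runs of stages in which the transient is much larger than $\delta_n$ and the gradient estimates carry no information. By (5), each such stage may raise the cost by $2\bar\nu_n$, and these increments need not be summable. Step 1 prevents them from accumulating. It does so without returning infinitely often to poor points, which would destroy convergence of the input.

### 5.3. Necessity

Consider the nominal plant

$$\dot x=u-x,\qquad x(0)=0\in\mathbb R^m,\qquad y=|x|^2,\tag{9}$$

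for which $Q(u)=|u|^2$. Fix $a>0$ such that $ae_1$ is interior to $\Theta$, and write $u^{(1)}$ for the first component of $u$.

**Theorem 13.** *Fix $T>0$ and any noise sequence, possibly zero. Suppose a controller achieves $u_k\to0$ with probability one on (9). Then, for every $\varepsilon>0$, there is a plant with the following properties.*

(i) *It has $m+2$ states and a $C^\infty$ vector field and output map. It satisfies Assumption 2 and has a settling function.*

(ii) *Its steady-state map is $Q(u)=|u|^2-2au^{(1)}$, whose minimiser is $ae_1$.*

(iii) *Under the same controller, $u_k\to0$ with probability at least $1-\varepsilon$.*

**Proof.** Let $R:=\max_U|u|\ge1$. In the nominal loop, choose integers $0=k_0<k_1<\cdots$ such that

$$P\Big\{\sup_{k\ge k_i}|u_k|>R2^{-i}\Big\}\le\varepsilon2^{-i},\qquad i\ge1.$$

On an event $\mathcal E$ of probability at least $1-\varepsilon$, the nominal input then satisfies $|u(t)|\le R2^{-i}$ for all $i\ge0$ and $t\ge k_iT$.

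Choose a smooth odd function $\phi$, positive on $(0,\infty)$, such that

$$\phi\le\frac{R2^{-i}}{k_{i+1}T}\quad\text{on }[R2^{-i},R2^{1-i}],\qquad i\ge0.$$

Such a function is obtained by summing smooth bumps that cover the dyadic intervals, with weights that decrease sufficiently fast towards the origin. Let $\Gamma(s):=e^{-1/s}$ for $s>0$ and $\Gamma(s):=0$ otherwise. Define the plant

$$\begin{aligned}\dot x&=u-x,&x(0)&=0,\\\dot z&=-\phi(z),&z(0)&=2R,\\\dot w&=\big[w^2+\Gamma\big((u^{(1)})^2-z^2\big)\big](u^{(1)}-w),&w(0)&=0,\\y&=|x|^2-2aw.\end{aligned}\tag{10}$$

For constant $u$, put $\mathcal A(u):=\{(u,0,u^{(1)})\}$. The output there is as stated in (ii). Each of $|x-u|$, $|z|$ and $|w-u^{(1)}|$ is nonincreasing. The first two tend to zero uniformly in $u$ and over bounded sets of initial states.

For the third, fix $\eta>0$ and wait until $|z|\le\eta/4$. While $|w-u^{(1)}|\ge\eta$, either $|w|\ge\eta/2$ or $|u^{(1)}|\ge\eta/2$. The bracket in (10) is then at least $\min\{\eta^2/4,\Gamma(3\eta^2/16)\}>0$. So this error also tends to zero uniformly.

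Consequently, for each $\Delta$ there is a continuous function $f$, decreasing to zero, such that an initial distance $s\le\Delta$ from $\mathcal A(u)$ becomes at most $\min\{s,f(t)\}\le\sqrt{sf(t)}$ at time $t$. This verifies Assumption 2(ii), and the other parts of that assumption are immediate. For inputs in $U$, the state satisfies $|x|\le R$, $|w|\le R$ and $|z|\le2R$. Lemma 8 therefore provides a settling function.

The state $z$ needs time at least $k_{i+1}T$ to cross $[R2^{-i},R2^{1-i}]$. Hence $z(t)\ge R2^{-i}$ for $t\le k_{i+1}T$. On $\mathcal E$, the nominal input thus satisfies $|u(t)|\le z(t)$ for all $t$. When that input is applied to (10), the term $\Gamma$ vanishes, $w$ remains zero, and the output equals that of (9). By induction on $k$, the two closed loops generate the same inputs on $\mathcal E$. This proves (iii). □

For a nonempty family $\mathcal R\subset\mathcal L$, let $\mathcal P(\mathcal R)$ be the class of plants which satisfy Assumptions 2 and 3 and have a settling function that is $O(\rho)$ for some $\rho\in\mathcal R$. The main result of the paper is the following.

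**Theorem 14.** *Fix $T>0$ and a noise sequence satisfying Assumption 6. The following statements are equivalent.*

(a) *Some controller achieves $\operatorname{dist}(u_k,\mathcal C)\to0$ with probability one on every plant in $\mathcal P(\mathcal R)$.*

(b) *There is $b\in\mathcal L$ such that $\liminf_{\ell\to\infty}\rho(\ell)/b(\ell)<\infty$ for every $\rho\in\mathcal R$.*

*When (b) holds, the controller $\Sigma_{\min\{b,1\}}$ has property (a).*

**Proof.** If (b) holds, every plant in $\mathcal P(\mathcal R)$ has a settling function satisfying (7), and Theorem 12 applies.

If (b) fails, then every $b\in\mathcal L$ is $o(\rho)$ for some $\rho\in\mathcal R$. So $\mathcal P(\mathcal R)$ contains every plant that satisfies Assumptions 2 and 3 and has any settling function. In particular, it contains (9) and all the plants supplied by Theorem 13. That theorem then excludes (a). □

**Remark 15.** Condition (b) holds for any countable family $\{\rho_i\}$, with $b=\sum_{i\ge1}2^{-i}\min\{1,\rho_i\}$. The single choice $b(\ell)=1/\log\log(\ell+e^e)$ covers all exponential, polynomial and inverse-logarithmic rates. Condition (b) fails for $\mathcal R=\mathcal L$, as $\rho=\sqrt b$ shows.

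Under Assumptions 2, 3 and 6, Lemma 8(ii) and Theorem 12 give the semi-global convergence sought by Khong et al. (2015), with $b$ as a second tuning parameter. Theorem 14 shows that no design can dispense with all knowledge of this kind.

### 5.4. Rate of convergence

Let $Q\in\mathcal Q_p(\mu,M)$, and let $\omega_p$ be the modulus of continuity of its $p$th derivative on $U$. Put

$$\gamma:=\frac{\kappa\mu}{2^{p+2}\Lambda}.$$

**Lemma 16.** *There is $\bar c>0$, depending only on $\mu$, $M$, $\kappa$, $p$ and $S$, with the following property. Suppose the errors in iteration $i$ of Step 3 are at most $\nu$, and*

$$c_{n,i}\le\bar c,\qquad\omega_p(c_{n,i})+\nu/c_{n,i}^p\le\gamma,\qquad|\xi_i-\theta^*|\le r_{n,i}/2.$$

*Then $|\xi_{i+1}-\theta^*|\le r_{n,i+1}/2$.*

**Proof.** Write $c,r,\xi$ for $c_{n,i},r_{n,i},\xi_i$. On $\xi+cS$, the interpolant differs from the degree-$p$ Taylor polynomial of $Q$ at $\xi$ by at most $c^p\omega_p(c)+\nu\le\gamma c^p$. Rescaling and applying (4) gives

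$$|g-\nabla Q(\xi)|\le\Lambda\gamma c^{p-1}=2^{-p-2}\mu r,\qquad|H-\nabla^2Q(\xi)|\le\Lambda\gamma c^{p-2}.$$

Let $\bar H$ be the average of $\nabla^2Q$ over the segment from $\theta^*$ to $\xi$, so that $\nabla Q(\xi)=\bar H(\xi-\theta^*)$. Both $H$ and $\bar H$ are within $\Lambda\gamma c^{p-2}+Mr$ of $\nabla^2Q(\theta^*)$. Since $p\ge3$, one can choose $\bar c$ so that this quantity is at most $2^{-p-2}\mu$. Then $H\ge\mu I/2$, and

$$\begin{aligned}|\xi-H^{-1}g-\theta^*|&\le\frac2\mu\big(|H-\bar H|\,|\xi-\theta^*|+|g-\nabla Q(\xi)|\big)\\&\le2^{-p-1}r+2^{-p-1}r=r_{n,i+1}/2.\end{aligned}$$

It follows that $|H^{-1}g|\le r$, so the step is not shortened. Projection onto $\Theta$ does not increase the distance to $\theta^*$. □

**Theorem 17.** *Suppose Assumptions 2 and 6 hold and $Q\in\mathcal Q_p(\mu,M)$. Suppose the plant has a settling function $\rho$ with $\rho\le Bb$ on $[1,\infty)$ for some $B$. Then there is a constant $C$, depending only on $\mu$, $\sigma$ and the controller, such that under $\Sigma_b$, with probability one,*

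$$|\hat\theta_k-\theta^*|\le C\left[\rho\Big(\frac{k}{C\log k}\Big)+\sqrt{\frac{\log\log k}{k}}\,\right]^{(p-1)/p}\tag{11}$$

*for all sufficiently large $k$.*

*If $\kappa\ge2^{p+4}\Lambda M/\mu$, the guarantee is uniform. That is, the probability that (11) fails for some $k\ge k_0$ tends to zero as $k_0\to\infty$, uniformly over all such plants and noise sequences with given $B,\mu,M,\sigma$.*

**Proof.** Work on $G_n$. The constants implied below depend only on $B,\mu,M,\sigma$ and the controller.

Since $\rho(2^n)\le B\delta_n^2$, one has $\nu_n=O(\delta_n^2)$. Also $\omega(s)\le Ms$ and $V\le MD$. By (6) and (1), some $\theta_{n,j}$ is within $O(\delta_n)$ of $\theta^*$, so its cost exceeds $Q(\theta^*)$ by $O(\delta_n^2)$. By (5) and (1), it follows that $|\xi_0-\theta^*|=O(\delta_n)$. On the other hand, $r_{n,0}=\kappa\delta_n^{(p-1)/p}$. So there is a deterministic $n_0$ such that, for $n\ge n_0$,

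$$|\xi_0-\theta^*|\le r_{n,0}/2,\qquad c_{n,0}\le\bar c,\qquad\omega_p(c_{n,0})\le\gamma/2.\tag{12}$$

Put

$$\eta_n:=\rho(2^n)+s_n,\qquad N:=\max\{1,\ 4/\gamma,\ (16\sigma/\gamma)^2\}.$$

Let $i^*$ be the first $i\ge0$ with $c_{n,i}^p<N\eta_n$. Since $N\eta_n\ge s_n$, one has $i^*\le I_n+1$.

For $i\le I_n$, the definitions give $c_{n,i}^p\ge2^{I_n-i}s_n$. The errors in iteration $i$ are therefore at most

$$\rho(2^n)+4\sigma s_n2^{(I_n-i)/2}\le\rho(2^n)+4\sigma\big(s_nc_{n,i}^p\big)^{1/2}.\tag{13}$$

For $i<i^*$, this is at most $(1/N+4\sigma/\sqrt N)\,c_{n,i}^p\le\gamma c_{n,i}^p/2$. Lemma 16 and (12) now give, by induction,

$$|\xi_{i^*}-\theta^*|\le r_{n,i^*}/2.$$

Whatever the later readings are, the remaining iterations move the point by at most $\sum_{i\ge i^*}r_{n,i}\le4r_{n,i^*}/3$. Hence

$$|\xi_{I_n+1}-\theta^*|\le2r_{n,i^*}\le2\kappa(N\eta_n)^{(p-1)/p}.$$

If $n$ is the last stage completed at sample $k$, then $n2^n\le k\le C_0n2^n$ for a constant $C_0$. Thus $2^n\ge k/(C_0\log_2k)$ and $s_n^2=O(\log\log k/k)$. This gives (11) on $G_n$. The first claim now follows from Lemma 10 and the Borel–Cantelli lemma.

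Only the last condition in (12) makes $n_0$ depend on the individual plant. Since $\omega_p\le2M$, that condition always holds when $\kappa\ge2^{p+4}\Lambda M/\mu$. The second claim then follows from $\sum_nP(G_n^c)<\infty$, with the uniform bound of Lemma 10. □

**Remark 18.** For $\rho(\ell)=B\ell^{-\alpha}$, the bound (11) has order

$$(k/\log k)^{-\alpha(p-1)/p}\quad\text{if }\alpha\le\tfrac12,\qquad(\log\log k/k)^{(p-1)/(2p)}\quad\text{if }\alpha>\tfrac12.$$

If $\alpha<1/2$ is known, the logarithm can be removed. Replace $s_n$ by $(n2^n)^{-\alpha}$, taking $I_n=0$ in the finitely many stages where this exceeds $\delta_n$. For large $n$, Lemma 10 bounds the errors in iteration $i$ by $(B+4\sigma)s_n2^{(I_n-i)/2}$. Using this in place of (13), with $\eta_n=s_n$ and $N$ enlarged accordingly, the same proof gives the order $k^{-\alpha(p-1)/p}$.

## 6. Worst-case examples

This section shows that both orders obtained from (11) in Remark 18 are the best possible among uniform guarantees. Fix $T>0$ and $p\ge3$. Let $\psi(v)$ be the product of $v^{(1)}$ and a smooth cutoff function that takes values in $[0,1]$, equals one on $\mathbb B/2$ and vanishes outside $\mathbb B$. For $|\lambda|\le1$ and $c>0$, define

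$$Q_{\lambda,c}(u):=|u|^2-\lambda c^p\psi(u/c).$$

For all sufficiently small $c$, this map has Hessian at least $I$ and minimiser $\lambda c^{p-1}e_1/2$. Its derivatives of orders $1,\dots,p$ are bounded on $U$ by a constant $M_0$ independent of $c$ and $\lambda$.

A ball of fixed radius $d_0$ about the minimiser lies in $\Theta$. Convexity therefore gives $\chi(\theta)\ge d_0|\nabla Q_{\lambda,c}(\theta)|\ge d_0|\theta-\theta^*|$. So all these maps belong to $\mathcal Q_p(\mu_0,M_0)$ with $\mu_0:=\min\{d_0,1/2\}$.

The first example shows that the factor $\log k$ is the price of not knowing the settling exponent.

**Theorem 19.** *Fix $0<\alpha_1<\alpha_2\le1/2$ and any noise sequence, possibly zero. There are constants $B,\gamma_1>0$ with the following property. For every controller and all sufficiently large $k$, there are $\alpha\in[\alpha_1,\alpha_2]$ and a plant satisfying Assumption 2, with $Q\in\mathcal Q_p(\mu_0,M_0)$ and settling function $B\ell^{-\alpha}$, for which*

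$$P\big\{|\hat\theta_k-\theta^*|\ge\gamma_1(k/\log k)^{-\alpha(p-1)/p}\big\}\ge3/8.$$

**Proof.** Put $\tau:=k/\log k$, and let $J$ be the set of integers $j$ with $\tau^{-\alpha_2}\le2^{-jp}\le\tau^{-\alpha_1}$. For large $k$, its size is at least a constant multiple of $\log k$. Run the controller on (9) and define

$$W_j:=\int_0^{kT}2^j|x(t)|\,\mathbf 1\{|x(t)|\le2^{-j}\}\,dt.$$

Summing a geometric series gives $\sum_jW_j\le2kT$. Hence some $j\in J$ has $E\,W_j\le C_1\tau$, where $C_1$ is independent of $k$ and of the controller. By Markov's inequality, the event $\mathcal E:=\{W_j\le4C_1\tau\}$ has probability at least $3/4$.

Put $c:=2^{-j}$ and define $\alpha\in[\alpha_1,\alpha_2]$ by $c^p=\tau^{-\alpha}$. Let

$$\lambda:=\min\Big\{\frac12,\frac{\log2}{8C_1}\Big\},\qquad F(x):=\lambda c^p\psi(x/c).$$

For large $k$, $F$ has Lipschitz constant at most one. Since $|\psi(v)|\le|v|\,\mathbf 1\{|v|\le1\}$ and $1/\alpha\ge1$, on $\mathcal E$ one has

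$$\int_0^{kT}\big(2|F(x(t))|\big)^{1/\alpha}dt\le2\lambda\tau^{-1}W_j\le\log2.\tag{14}$$

Let $\operatorname{sat}_s$ denote projection onto $[-s,s]$. Consider the two plants

$$\dot x=u-x,\qquad\dot z=-z|z|^{1/\alpha}+2|u-x|,\qquad y=Q_{\pm\lambda,c}(x)\pm\operatorname{sat}_{|z|}(F(x)),\tag{15}$$

started from $x=0$, $z=0$.

Every solution of $\dot z=-z|z|^{1/\alpha}$ satisfies $|z(t)|\le(\alpha/t)^\alpha$. Suppose the input in (15) is constant on $[t_0,t_0+s]$. Comparison on the second half of this interval gives

$$|z(t_0+s)|\le(2\alpha/s)^\alpha+2|u-x(t_0)|e^{-s/2}.$$

Also $|z(t_0+s)|\le|z(t_0)|+2|u-x(t_0)|$. The dynamics of $(x-u,z)$ are therefore globally asymptotically stable, and they do not depend on $u$. So Assumption 2 holds with $\mathcal A(u)=\{(u,0)\}$ and $Q=Q_{\pm\lambda,c}$. Moreover, $x$ remains in $U$ and

$$|y-Q(u)|\le M_0|x-u|+|z|.$$

Thus $B\ell^{-\alpha}$ is a settling function, with $B$ independent of $k$, $\alpha$ and the controller.

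Now apply the nominal input to (15), and put $f(t):=|F(x(t))|$. Then $z\ge0$ and $|\dot f|\le|u-x|$ almost everywhere. It is claimed that $z\ge f$ on $[0,kT]$ on the event $\mathcal E$.

Fix $t\le kT$ with $z(t)<2f(t)$, since otherwise there is nothing to prove. Let $t_0<t$ be the last earlier time at which $z=2f$. Such a time exists because $z(0)=f(0)=0$. On $(t_0,t]$,

$$\dot z\ge-(2f)^{1/\alpha}z+2|\dot f|.$$

With $K(s):=\int_{t_0}^s(2f)^{1/\alpha}\ge0$, this implies $\frac{d}{ds}(e^Kz)\ge2\dot f$. Integration gives $e^{K(t)}z(t)\ge2f(t)$. By (14), $e^{K(t)}\le2$, and the claim follows.

On $\mathcal E$, the saturation is thus inactive and both outputs in (15) equal $|x|^2$. By induction over the samples, both closed loops produce the nominal estimate $\hat\theta_k$ on $\mathcal E$. Their minimisers are $\lambda c^{p-1}$ apart. For one of them, the error is therefore at least $\lambda c^{p-1}/2$ with probability at least $3/8$. Take $\gamma_1:=\lambda/2$. □

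The second example concerns the noise term. Its proof adapts the classical argument that sequential guarantees require an iterated logarithm (Farrell, 1964), and it is included to complete the comparison with (11).

**Theorem 20.** *Let the noise be independent and Gaussian with mean zero and variance $\sigma^2>0$. There is $\gamma_2>0$ such that no controller and no $k_0$ satisfy*

$$P\big\{|\hat\theta_k-\theta^*|\le\gamma_2(\log\log k/k)^{(p-1)/(2p)}\ \ \forall k\ge k_0\big\}\ge3/4$$

*for all the exponentially settling plants $\dot x=u-x$, $x(0)=0$, $y=Q(x)$ with $Q\in\mathcal Q_p(\mu_0,M_0)$.*

**Proof.** For $j\ge5$, put

$$k_j:=128^j,\qquad c_j:=(\sigma^2\log j/k_j)^{1/(2p)},\qquad a_j:=c_j^{p-1}/2.$$

Then $a_{j+1}\le a_j/4$ and $\log\log k_j\le2\log j$. Choose $\gamma_2$ so small that the displayed error bound at $k=k_j$ is less than $a_j/4$ for every $j\ge5$.

Suppose a controller and a $k_0$ satisfy the guarantee. Fix $j_0\ge5$ so large that $k_{j_0}\ge k_0$ and $Q_{1,c_j}\in\mathcal Q_p(\mu_0,M_0)$ for all $j\ge j_0$. Let $P_j$ be the law of the seed and the measurements when $Q=Q_{1,c_j}$, whose minimiser is $a_je_1$. Let $P_0$ be the corresponding law for (9).

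Let $\mathcal E_j$ be the event that $j$ is the first index $i\ge j_0$ with $|\hat\theta_{k_i}|\ge a_i/2$. These events are disjoint. Under $P_j$, the guarantee implies $|\hat\theta_{k_i}|<a_j+a_i/4\le a_i/2$ for $j_0\le i<j$, and $|\hat\theta_{k_j}|>3a_j/4$. Hence $P_j(\mathcal E_j)\ge3/4$.

Given the past, the means of each measurement under $P_j$ and $P_0$ differ by at most $c_j^p$. The relative entropy of $P_j$ with respect to $P_0$ over the first $k_j$ samples is therefore at most

$$k_jc_j^{2p}/(2\sigma^2)=\tfrac12\log j.$$

The data-processing inequality yields

$$\tfrac34\log\big(1/P_0(\mathcal E_j)\big)\le\tfrac12\log j+\log2.$$

Thus $P_0(\mathcal E_j)\ge2^{-4/3}j^{-2/3}$. These probabilities have an infinite sum, which contradicts disjointness. □

## 7. Conclusions

This paper characterises the families of settling rates for which one sampled-data controller can steer the plant input to an optimum with probability one. The setting is a continuously differentiable steady-state map whose stationary points on a compact convex set are minimisers, measured under martingale difference noise of bounded variance. The condition is that a single function decreasing to zero bounds each rate, up to a constant, along some subsequence. When the bound holds throughout and the map is smooth with a unique nondegenerate interior minimiser, the same controller adapts its estimate to the true settling rate. The resulting order is optimal in the two regimes of Section 6.

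The rates concern the estimate. The input itself converges more slowly, because every stage probes at the width $\delta_n^{1/p}$. Lyapunov stability of the loop is not claimed, and the dependence of the constants on the number of inputs has not been optimised. These questions, and the best trade-off between adaptivity and accumulated cost, remain for future work.
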